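# A SHORT PROOF THAT TYLER'S FUNCTIONAL IS BIAS-MINIMAX AMONG M-FUNCTIONALS OF SCATTER

Claude

*Autonomous unpublished manuscript*

Adrover proved that Tyler's functional has the smallest maximum bias among monotone M-functionals of scatter, over an ε-contamination neighborhood of an elliptical distribution with known center and decreasing radial density. We give a short, self-contained proof. For each shape that Tyler's functional takes on the neighborhood, we write down one contaminated distribution at which all these M-functionals take that shape. Under the same assumptions, the theorem therefore holds for every measure of bias that depends only on shape.

**1. Introduction.** A small proportion of outliers can distort the sample covariance matrix without limit. Among the earliest robust substitutes are the affine equivariant M-estimators of Maronna (1976), which weight each observation according to its Mahalanobis distance. Tyler (1987) studies a limiting member of this family that uses only the directions of the observations from the center. Its contamination breakdown point at a continuous elliptical distribution on $\mathbb R^m$ is $1/m$ [Dümbgen and Tyler (2005)]. Surveys are given by Dümbgen, Pauly and Schweizer (2015) and by Taskinen, Frahm, Nordhausen and Oja (2023).

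Below the breakdown point, these estimators can be compared by their maximum asymptotic bias. At a spherical model this is the largest condition number that a fraction ε of contamination can produce. Maronna and Yohai (1990) conjecture that Tyler's estimator is the best M-estimator in this sense. Adrover [(1998), Theorem 5.1] proves it for a known center and a decreasing radial density.

Adrover's proof, the only earlier one we know of, expresses the maximum bias through two nonlinear equations and studies their solutions. It then deforms a smooth score function into a constant and differentiates the bias along the deformation, using the implicit function theorem. An inequality of Maronna and Yohai gives the sign of the derivative, and approximation arguments cover general scores and exceptional values of ε.

We compare the two maximum biases without computing either. Under conditions implied by Adrover's, the argument has two steps.

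1. Call a distribution *balanced* for $\mathbf V$ if, after standardization by $\mathbf V$, the directions have isotropic second moments at every distance from the center. At such a distribution, every M-functional is a multiple of $\mathbf V$.
2. If some ε-contamination moves Tyler's functional to $\mathbf V$, then some ε-contamination makes the model balanced for $\mathbf V$.

For the second step we add mass on the coordinate axes, at each distance, until all the diagonal second moments equal the largest one. Tyler's equation says that the total mass needed is at most ε.

Several ingredients have precedents. Huber (1964) proves that the median is bias-minimax by contaminating the model until it is symmetric about a false center, and balance plays a similar role here. Supplying a missing second-moment matrix by masses on orthogonal axes is the idea of Lemma 3.3 of Adrover (1998), credited there to a referee. That lemma uses a single distance, which depends on the score function. Our contribution is to make the correction separately at every distance, so that the score function drops out. The added masses are nonnegative by a familiar exchange of two coordinates, which Raymaekers and Rousseeuw (2019), for example, use to order the eigenvalues of generalized spatial sign covariance matrices.

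Section 2 fixes the setting, Section 3 treats balanced distributions and Section 4 states the minimax theorem. The Appendix contains the proofs.

**2. Definitions and notation.** Let $m\ge2$, let $\mathbf e_1,\dots,\mathbf e_m$ be the standard basis of $\mathbb R^m$ and let $\mathscr E$ be the set of symmetric positive definite $m\times m$ matrices. A prime denotes transposition. For $\mathbf V\in\mathscr E$, write $\gamma(\mathbf V)$ for the ratio of its largest eigenvalue to its smallest.

The center is known and is placed at $\mathbf 0$. The functionals are equivariant and the bias is affine invariant, so the elliptical model $F_0$ may be taken to be spherical. Fix $0<\varepsilon<1$ and put

$$\mathscr F_\varepsilon=\{(1-\varepsilon)F_0+\varepsilon H:\ H\text{ a distribution on }\mathbb R^m\}.$$

Given $\mathbf V\in\mathscr E$ and $\mathbf z\ne\mathbf 0$, we always write

$$\mathbf x=\mathbf V^{-1/2}\mathbf z,\qquad r=\|\mathbf x\|,\qquad \mathbf y=\mathbf x/r .$$

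The *M-functional* with score function $\psi$ assigns to a distribution $G$ of $\mathbf z$ a solution $\mathbf V=\mathbf V_\psi(G)\in\mathscr E$ of

$$E_G\,\psi(r^2)\,\mathbf y\mathbf y'\,1\{\mathbf z\ne\mathbf 0\}=\mathbf I. \tag{2.1}$$

*Tyler's functional* assigns to $G$ a solution $\mathbf V=\mathbf V_T(G)\in\mathscr E$ of

$$m\,E_G\,\mathbf y\mathbf y'\,1\{\mathbf z\ne\mathbf 0\}=G(\mathbf z\ne\mathbf 0)\,\mathbf I. \tag{2.2}$$

We use two conditions.

(C1) $\psi:[0,\infty)\to[0,\infty)$ is continuous, bounded, nondecreasing and positive on $(0,\infty)$, and $\psi(0)<m<\psi(\infty)$.

(C2) $F_0$ has a density $f_0(\mathbf z'\mathbf z)$ with $f_0$ nonincreasing.

Both follow from conditions (A1)–(A9) of Adrover (1998). His (A2)–(A5) give (C1), where positivity holds because they make $\psi$ strictly increasing near $0$. His (A7) and (A9) give (C2). We do not need (A1), the monotonicity of $\psi(s)/s$, or (A6), which bounds the mass of hyperplanes.

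The following standard fact serves only to show that the shape of each functional is unambiguous.

**LEMMA 2.1.** *Assume* (C1) *and* (C2), *and let $G\in\mathscr F_\varepsilon$. Any two solutions of* (2.1) *are proportional, and so are any two solutions of* (2.2).

At $F_0$ both functionals are multiples of $\mathbf I$ (see the comment after Lemma 3.1). Their *maximum biases* are therefore

$$b(\mathbf V_\psi,F_0,\varepsilon)=\sup_{G\in\mathscr F_\varepsilon}\gamma(\mathbf V_\psi(G)),\qquad b(\mathbf V_T,F_0,\varepsilon)=\sup_{G\in\mathscr F_\varepsilon}\gamma(\mathbf V_T(G)). \tag{2.3}$$

This is Adrover's definition, which supposes that the functionals exist throughout $\mathscr F_\varepsilon$. To allow every ε, we take each supremum over those $G$ for which the equation has a solution. The remark in Section 4 covers the other natural convention.

**3. M-functionals under balanced contamination.** We say that $G$ is *balanced for* $\mathbf V\in\mathscr E$ if $G(\{\mathbf 0\})=0$ and $E_G\,\varphi(r)\mathbf y\mathbf y'$ is a multiple of $\mathbf I$ for every bounded Borel function $\varphi$. Taking traces identifies the multiple:

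$$E_G\,\varphi(r)\,\mathbf y\mathbf y'=\frac{E_G\,\varphi(r)}{m}\,\mathbf I. \tag{3.1}$$

At a balanced distribution, the choice of $\psi$ affects only the scale.

**LEMMA 3.1.** *Let $G$ be balanced for $\mathbf V$. Then $\mathbf V$ solves* (2.2). *For every $\psi$ satisfying* (C1), *there is $t>0$ such that $t\mathbf V$ solves* (2.1).

For example, $F_0$ is balanced for $\mathbf I$ by spherical symmetry. By Lemmas 2.1 and 3.1, both functionals are thus multiples of $\mathbf I$ at $F_0$.

Now standardize $F_0$ by a different matrix. The next lemma shows that a single axis carries the largest second moment at all distances. This is the only place where the monotonicity of $f_0$ enters.

**LEMMA 3.2.** *Assume* (C2), *and let $\mathbf V=\operatorname{diag}(a_1,\dots,a_m)$ with $a_1\ge\dots\ge a_m>0$. For $1\le j\le m$, the formula*

$$\nu_j(B)=E_{F_0}\,(y_m^2-y_j^2)\,1\{r\in B\}$$

*defines a finite nonnegative measure on the Borel sets $B\subseteq(0,\infty)$.*

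The measure $\nu_j$ records how much mass the $j$th axis lacks at each distance. Adding these masses to the model gives the following result.

**THEOREM 3.1.** *Assume* (C2). *For $\mathbf V\in\mathscr E$, the following are equivalent.*

(a) *$\mathbf V$ solves* (2.2) *for some $G\in\mathscr F_\varepsilon$.*

(b) *$(1-\varepsilon)\,m\,E_{F_0}\mathbf y\mathbf y'\le\mathbf I$ in the positive semidefinite order.*

(c) *Some $G^*\in\mathscr F_\varepsilon$ is balanced for $\mathbf V$.*

The equivalence of (a) and (b) already appears in Section 3 of Adrover (1998). The minimax property comes from (c).

**4. Minimax bias of Tyler's functional.** Theorem 3.1 and Lemma 3.1 combine to give Adrover's theorem.

**THEOREM 4.1.** *Assume* (C2) *and let $0<\varepsilon<1$. For each $G\in\mathscr F_\varepsilon$ at which $\mathbf V_T(G)$ exists, there is $G^*\in\mathscr F_\varepsilon$ such that, for every $\psi$ satisfying* (C1), *$\mathbf V_\psi(G^*)$ exists and is a multiple of $\mathbf V_T(G)$. Consequently, for every such $\psi$,*

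$$b(\mathbf V_T,F_0,\varepsilon)\le b(\mathbf V_\psi,F_0,\varepsilon). \tag{4.1}$$

*The inequality remains true if $\gamma$ is replaced in* (2.3) *by any function $\beta:\mathscr E\to\mathbb R$ with $\beta(t\mathbf V)=\beta(\mathbf V)$ for all $t>0$ and $\mathbf V\in\mathscr E$.*

REMARK. One may prefer to call the maximum bias infinite as soon as the functional fails to exist somewhere in $\mathscr F_\varepsilon$. Inequality (4.1) holds under this convention too.

For $\varepsilon<1/m$ its left side is unchanged. Indeed, (2.2) is solvable whenever $G(\mathbf z\in L\mid\mathbf z\ne\mathbf 0)<\dim(L)/m$ for all linear subspaces $L$ with $1\le\dim(L)<m$ [see Dümbgen, Nordhausen and Schuhmacher (2016), Theorem 1 and Section 3]. For $G\in\mathscr F_\varepsilon$ these probabilities are at most ε.

For $\varepsilon\ge1/m$ both sides are already infinite. To see this, take $\mathbf V=\operatorname{diag}(a,1,\dots,1)$ with any $a\ge1$. By symmetry and Lemma 3.2, $E_{F_0}\mathbf y\mathbf y'$ is diagonal with largest entry $E_{F_0}y_m^2\le1/(m-1)$. Hence Theorem 3.1(b) holds, and both functionals attain the condition number $a$.

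## APPENDIX

PROOF OF LEMMA 3.1. Equation (3.1) with $\varphi=1$ is (2.2). Replacing $\mathbf V$ by $t\mathbf V$ leaves $\mathbf y$ unchanged and divides $r^2$ by $t$. So by (3.1), $t\mathbf V$ solves (2.1) if

$$E_G\,\psi(r^2/t)=m.$$

By bounded convergence, the left side is continuous in $t$, tends to $\psi(\infty)>m$ as $t\to0$ and tends to $\psi(0)<m$ as $t\to\infty$. It therefore equals $m$ for some $t>0$. □

PROOF OF LEMMA 3.2. Clearly $\nu_j$ is a finite signed measure. Under $F_0$, the vector $\mathbf x$ has density $p(\mathbf x)=(\det\mathbf V)^{1/2}f_0(\mathbf x'\mathbf V\mathbf x)$. Let $\tilde{\mathbf x}$ be $\mathbf x$ with coordinates $j$ and $m$ exchanged. Then

$$\tilde{\mathbf x}'\mathbf V\tilde{\mathbf x}-\mathbf x'\mathbf V\mathbf x=(a_j-a_m)(x_m^2-x_j^2).$$

Since $a_j\ge a_m$ and $f_0$ is nonincreasing, it follows that $(x_m^2-x_j^2)(p(\mathbf x)-p(\tilde{\mathbf x}))\ge0$. The exchange preserves $\|\mathbf x\|$ and Lebesgue measure, and it reverses the sign of $x_m^2-x_j^2$. Hence

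$$2\nu_j(B)=\int_{\|\mathbf x\|\in B}\frac{x_m^2-x_j^2}{\|\mathbf x\|^2}\,\bigl(p(\mathbf x)-p(\tilde{\mathbf x})\bigr)\,d\mathbf x\ \ge\ 0.\qquad\square$$

PROOF OF THEOREM 3.1. If (a) holds, discarding the contaminating part of $G$ in (2.2) gives (b). Lemma 3.1 shows that (c) implies (a).

Assume (b). An orthogonal change of coordinates preserves $F_0$ and $\mathscr F_\varepsilon$, so we may take $\mathbf V$ as in Lemma 3.2. Let $N_j$ be the image of $\nu_j$ under the map $s\mapsto s\mathbf V^{1/2}\mathbf e_j$. At the point $s\mathbf V^{1/2}\mathbf e_j$ we have $r=s$ and $\mathbf y=\mathbf e_j$. Since $\sum_jy_j^2=1$, the nonnegative measure $(1-\varepsilon)\sum_jN_j$ has total mass

$$\kappa=(1-\varepsilon)\,(m\,E_{F_0}y_m^2-1).$$

The $(m,m)$ entry of (b) says that $\kappa\le\varepsilon$. Let $U$ be the uniform distribution on the $m$ points $\mathbf V^{1/2}\mathbf e_j$, and put

$$G^*=(1-\varepsilon)F_0+(1-\varepsilon)\sum_{j=1}^mN_j+(\varepsilon-\kappa)\,U.$$

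Then $G^*\in\mathscr F_\varepsilon$ and $G^*(\{\mathbf 0\})=0$.

Let $\varphi$ be a bounded Borel function. The matrix $E_{G^*}\varphi(r)\mathbf y\mathbf y'$ is diagonal, because $F_0$ is invariant under a change of sign of any coordinate and the added mass lies on the axes. Its $j$th diagonal entry is

$$(1-\varepsilon)E_{F_0}\varphi(r)\,y_j^2+(1-\varepsilon)E_{F_0}\varphi(r)\,(y_m^2-y_j^2)+(\varepsilon-\kappa)\frac{\varphi(1)}m .$$

The terms in $y_j^2$ cancel, so this entry does not depend on $j$. Thus $G^*$ is balanced for $\mathbf V$. □

PROOF OF THEOREM 4.1. By Theorem 3.1, some $G^*\in\mathscr F_\varepsilon$ is balanced for $\mathbf V_T(G)$. By Lemmas 3.1 and 2.1, $\mathbf V_\psi(G^*)$ exists and is a positive multiple of $\mathbf V_T(G)$. Therefore

$$\gamma(\mathbf V_T(G))=\gamma(\mathbf V_\psi(G^*))\le b(\mathbf V_\psi,F_0,\varepsilon).$$

Taking the supremum over $G$ gives (4.1). The same argument applies to $\beta$. □

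For completeness we also prove the uniqueness of shape. The argument is the known one by geodesic convexity [Auderset, Mazza and Ruh (2005), Wiesel (2012), Zhang, Wiesel and Greco (2013); see also Dümbgen and Tyler (2016)].

PROOF OF LEMMA 2.1. Write two solutions of (2.1) as $\mathbf V_\tau=\mathbf C\operatorname{diag}(e^{-\tau d_1},\dots,e^{-\tau d_m})\mathbf C'$, $\tau=0,1$, with $\mathbf C$ nonsingular. For $\mathbf z\ne\mathbf 0$ and real $\tau$ and $s$, put

$$\mathbf w=\mathbf C^{-1}\mathbf z,\qquad q(\tau)=\log\sum_ie^{\tau d_i}w_i^2,\qquad\rho(s)=\int_0^s\psi(e^v)\,dv.$$

Multiply (2.1) by $\mathbf C^{-1}\mathbf V_\tau^{1/2}$ on the left and by its transpose on the right. The $i$th diagonal entry reads

$$E_G\,\psi(e^{q(\tau)})\,e^{-q(\tau)}w_i^2\,1\{\mathbf z\ne\mathbf 0\}=e^{-\tau d_i},\qquad\tau=0,1.$$

Multiplying by $d_ie^{\tau d_i}$ and summing over $i$ gives

$$E_G\Bigl[\frac{d}{d\tau}\rho(q(\tau))\;1\{\mathbf z\ne\mathbf 0\}\Bigr]=\sum_id_i,\qquad\tau=0,1, \tag{A.1}$$

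with a bounded integrand.

By (C1), $\rho$ is convex and strictly increasing. The second derivative of $q$ is the variance of the $d_i$ under weights proportional to $e^{\tau d_i}w_i^2$, so $q$ and $\rho\circ q$ are convex. Suppose the $d_i$ are not all equal. Then $q$ and $\rho\circ q$ are strictly convex whenever all $w_i\ne0$, an event of $G$-probability at least $1-\varepsilon$. The left side of (A.1) is then larger at $\tau=1$ than at $\tau=0$, a contradiction. So the $d_i$ are equal and the two solutions are proportional.

The same argument with the constant function $\psi=m/G(\mathbf z\ne\mathbf 0)$ handles (2.2). □
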